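# Model Averaging over All Linear Splits of the Varying-Coefficient Partially Linear Model with Missing Responses: A Sharp Threshold and the Exact Minimax Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract:** Model averaging for the varying-coefficient partially linear model assigns each covariate to the linear or the varying part, so its benchmark depends on how the covariates are coded. We study a benchmark that does not: the best convex combination of all models in which an arbitrary subspace of the $p$ covariates has varying coefficients, each expanded in $J$ nonconstant spline functions. We assume bounded means, an asymptotically separable design and $pJ^2\log^2n=o(n)$.

Suppose that $p/J\to0$, the errors are sub-Gaussian, and responses are missing at random with an accurately estimated selection probability bounded away from zero. Then a slightly inflated HRC$_p$ criterion is asymptotically optimal whenever the oracle risk is of larger order than $p$. The condition $p/J\to0$ is sharp. If $p/J\to\gamma>0$, the errors are normal with known variance, and the selection probability is a known constant, we determine the smallest ratio to the oracle risk that any estimator can guarantee up to an additive $O(p)$. It is an explicit number $\rho(\gamma)>1$, with $\rho(1)=9/4$ and $\rho(\gamma)=1+\gamma$ for $\gamma\ge2$. The proof shows that in Gaussian matrix denoising, among signals of all ranks, those of bounded rank are least favorable relative to the ideal linear shrinker.

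**Keywords:** model averaging; asymptotic optimality; varying-coefficient partially linear model; missing data; singular value shrinkage

**MSC:** 62D10; 62G08; 62C20; 60B20

## 1. Introduction

A weight choice is asymptotically optimal if it performs as well, to first order, as the best convex combination of the candidate models. This property was established for Mallows model averaging in [1,2] and for its heteroscedasticity-robust version, HRC$_p$, in [3]. Recent work asks which benchmarks can be reached at all. Reference [4] found the minimax excess risk for a finite collection of affine estimators. Reference [5] showed that, with $p$ orthogonal regressors, the best average of all subsets can be matched only up to a factor of order $2\log p$, in parallel with ideal adaptation [6]. Reference [7] studied the gains from non-nested candidates and how to construct them.

In the varying-coefficient partially linear model (VCPLM), one must also decide whether each effect is constant or varies with a modifier $u$. Reference [8] averaged over this choice with complete data. Building on [9], Zeng, Cheng and Hu [10] did so with responses missing at random (MAR), and their simulations showed the clearest gains when this structural uncertainty was present. Their paper is our starting point.

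Both works assign covariates one at a time, and the resulting family changes when the covariates are recoded. If only the total of $p$ exposures has a varying effect, one coefficient function suffices in suitable coordinates, while $p$ are needed in the original ones. Such structure motivates the principal varying coefficient model [11]. The smallest family that contains the models of [10] and is invariant under linear recoding lets any *subspace* of the covariates be included, and any subspace of it vary. This family is a continuum, so the results for finite collections do not apply. We determine when its best average can be matched, and the exact cost when it cannot.

The second question leads to estimating a $p\times J$ matrix in Gaussian noise as well as the ideal linear shrinker does. Earlier work covers three parts of this problem:

- The Efron–Morris estimator [12] has an oracle inequality with a remainder of order $p^2$ [13].
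- For fixed rank, the best singular value shrinker and its risk are known [14–16].
- For rank proportional to $p$, Reference [17] gave the minimax risk of soft thresholding, and Reference [18] derived the optimal denoiser for a given limiting spectrum.

To our knowledge, the worst case of the risk ratio over all spectra has not been identified. We show that it occurs at bounded rank. The new ingredient is a lower bound, linear in the signal spectrum, on the mass of the singular value density above each level (Lemma A3). Its proof uses a rectangular form of Biane's parametrization [19] and the cubic formula for free Fisher information [20].

Section 2 defines the estimator and states its asymptotic optimality. Section 3 gives the exact minimax ratio, and Section 4 concludes. All proofs are in Appendix A.

## 2. Model Averaging Estimation

### 2.1. Model and Estimators

We work conditionally on fully observed covariates $T_1,\dots,T_n$, where $T_i$ contains $Z_i\in\mathbb R^p$ and a scalar $u_i$. The model is
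$$y_i=\mu_i+\epsilon_i,\qquad \mathbb E\epsilon_i=0,\qquad i=1,\dots,n. \tag{1}$$
The response is observed when $\delta_i=1$. The pairs $(\epsilon_i,\delta_i)$ are independent, and MAR means that $\Pr(\delta_i=1\mid y_i)=\pi_i=\pi(T_i)$. As in [10], the synthetic response $H_{\pi,i}=\delta_iy_i/\pi_i$ has mean $\mu_i$ and variance
$$\sigma_{\pi,i}^2=(\pi_i^{-1}-1)\mu_i^2+\pi_i^{-1}\operatorname{Var}(\epsilon_i).$$
Replacing $\pi$ by an estimator gives $H_{\hat\pi}$.

Let $b=(1,b_1,\dots,b_J)'$ be a basis of a spline space. For subspaces $V\subset W\subset\mathbb R^p$, the candidate model $(V,W)$ approximates $\mu_i$ by
$$Z_i'\beta+Z_i'\sum_{j=1}^J\theta_jb_j(u_i),\qquad \beta\in W,\quad\theta_1,\dots,\theta_J\in V. \tag{2}$$
Coordinate subspaces give the models of [10]. All candidates may be misspecified.

Let $P_{V,W}$ be the least squares projection of model (2). A weight $w$ is a finitely supported probability measure on the pairs $(V,W)$. Put $P(w)=\sum w_{V,W}P_{V,W}$ and
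$$L_{\hat\pi}(w)=\|P(w)H_{\hat\pi}-\mu\|^2,\qquad \xi_\pi=\inf_w\mathbb E\|P(w)H_\pi-\mu\|^2. \tag{3}$$
Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm.

### 2.2. Weight Choice Criterion and Asymptotically Optimal Property

Let $X$ have rows $X_i=n^{-1/2}\operatorname{vec}\{Z_ib(u_i)'\}$. Regress $H_{\hat\pi}$ on $X$. Denote the residuals by $\hat\epsilon_i$, and the $p\times J$ matrix of fitted coefficients of $b_1,\dots,b_J$ by $Y$. Define
$$B_i=\frac1n\sum_{j=1}^Jb_j(u_i)^2Z_iZ_i',\qquad \hat\Omega=\sum_{i=1}^n\hat\epsilon_i^2B_i,\qquad \eta_n=\Big(\frac pJ+\frac{pJ^2\log^2n}{n}\Big)^{1/4}.$$
Let $\hat A$ minimize the convex criterion
$$C(A)=\|(I-A)Y\|^2+2(1+\eta_n)\operatorname{tr}(A\hat\Omega),\qquad 0\preceq A\preceq I_p. \tag{4}$$
This is the HRC$_p$ criterion written for the coefficients, with its penalty inflated by $1+\eta_n$.

Let $\hat a_1\ge\dots\ge\hat a_p$ be the eigenvalues of $\hat A$, with $\hat a_0=1$ and $\hat a_{p+1}=0$. Let $\hat V_j$ be spanned by the first $j$ eigenvectors. The weight $\hat w$ gives mass $\hat a_j-\hat a_{j+1}$ to the model $(\hat V_j,\mathbb R^p)$ for $j=0,\dots,p$. Thus at most $p+1$ VCPLMs are averaged.

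Limits are taken as $n\to\infty$. We use the following conditions.

- (Condition (C.1)) $\max_i|\mu_i|\le C_\mu$ and $\min_i\pi_i\ge C_\pi>0$. The errors have uniformly bounded sub-Gaussian norms, and their variances are bounded away from zero.
- (Condition (C.2)) $\|H_{\hat\pi}-H_\pi\|^2=O_p(p)$.
- (Condition (C.3)) The coordinates of $Z$ and the basis $b$ are chosen so that $\max_i\|X_i\|^2=O(pJ/n)$ and $\|X'X-I\|_{\rm op}^2=O(pJ\log n/n)$.
- (Condition (C.4)) $p=O(J)$ and $pJ^2\log^2n=o(n)$.

Condition (C.2) holds if $\max_i|\hat\pi_i-\pi_i|=O_p(\sqrt{p/n})$. This covers the correctly specified parametric selection model of [10].

Condition (C.3) is what we mean by a separable design. For an i.i.d. design, suppose that $\Sigma=\mathbb E(ZZ'\mid u)$ does not depend on $u$ and that $Z'\Sigma^{-1}Z=O(p)$ almost surely. Suppose also that $u$ has a density bounded away from zero and infinity, and that the splines have fixed degree and equally spaced knots. After $Z$ and $b$ are orthonormalized separately, Condition (C.3) holds with probability tending to one, by the matrix Bernstein inequality [21].

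**Theorem 1.** *Suppose that Conditions (C.1)–(C.4) hold and $p/J\to0$. Then*
$$L_{\hat\pi}(\hat w)=\{1+o_p(1)\}\inf_wL_{\hat\pi}(w)+O_p(p)=\{1+o_p(1)\}\xi_\pi+O_p(p). \tag{5}$$
*In particular, if $\xi_\pi/p\to\infty$, then $L_{\hat\pi}(\hat w)/\inf_wL_{\hat\pi}(w)$ and $L_{\hat\pi}(\hat w)/\xi_\pi$ tend to one in probability.*

By Lemma A1, $\xi_\pi/p\to\infty$ is automatic once the varying effect in a single direction is as large as its estimation noise.

## 3. The Exact Minimax Ratio

Define
$$m(x;a,b)=x-\frac{(x^2-ab)_+^2}{x(x+a)(x+b)},\qquad \rho(\gamma)=\sup_{x>0}\frac{1+x}{x}\,m(x;\gamma,1). \tag{6}$$
The function $m$ is symmetric in $(a,b)$ and homogeneous of degree one, and $m(\infty;a,b)=a+b$. Simplifying gives
$$\rho(\gamma)=1+\gamma+\gamma\sup_{x>\sqrt\gamma}\frac{(2-\gamma)x^2-\gamma}{x^2(x+\gamma)}. \tag{7}$$
Hence $\rho$ is continuous and $\rho(\gamma)\ge1+\sqrt\gamma$. Moreover, $\rho(1)=9/4$, attained at $x=2$, and $\rho(\gamma)=1+\gamma$ exactly when $\gamma\ge2$.

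**Theorem 2.** *Suppose that Conditions (C.3) and (C.4) hold and $p/J\to\gamma\in(0,\infty)$. Let $\epsilon_i\sim N(0,\sigma^2)$ and $\pi_i=\pi_0\in(0,1]$, with $\sigma>0$ and $\pi_0$ fixed and known.*

*(a) For every $\eta>0$, there are estimators $\hat\mu$ and a constant $C$ such that, for all large $n$ and every $\mu$ with $\max_i|\mu_i|\le C_\mu$,*
$$\mathbb E\|\hat\mu-\mu\|^2\le\{\rho(\gamma)+\eta\}\xi_\pi+Cp.$$

*(b) For every $\rho'<\rho(\gamma)$, there are $c>0$ and sets $\mathcal M_n$ of means of the form (2), on which $\max_i|\mu_i|\to0$ and $\xi_\pi/p\to\infty$ uniformly, such that for all large $n$ every estimator satisfies*
$$\sup_{\mu\in\mathcal M_n}\frac{\mathbb E\|\hat\mu-\mu\|^2}{\xi_\pi}\ge\rho',\qquad \sup_{\mu\in\mathcal M_n}\Pr\big(\|\hat\mu-\mu\|^2\ge\rho'\xi_\pi\big)\ge c.$$

Part (b) shows that no method can dispense with the condition $p/J\to0$ in Theorem 1. The estimator in part (a) transforms the singular values of the complete-case fit. We do not claim that it is a convex average of the candidates.

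Theorem 2 rests on a result about matrices. For a $p\times J$ matrix $\Theta$ with singular values $s_i$, the risk of the ideal linear shrinker at unit noise variance is
$$\mathcal R(\Theta)=\min_{0\preceq A\preceq I}\big\{\|(I-A)\Theta\|^2+J\|A\|^2\big\}=\sum_i\frac{Js_i^2}{s_i^2+J}. \tag{8}$$

**Theorem 3.** *Let $Y=\Theta+E$, where $E$ is $p\times J$ with independent $N(0,1)$ entries, $J\to\infty$ and $p/J\to\gamma\in(0,\infty)$.*

*(a) For every $\eta>0$, there are estimators $\hat\Theta$ and a constant $C$ such that, for all large $J$ and all $\Theta\in\mathbb R^{p\times J}$,*
$$\mathbb E\|\hat\Theta-\Theta\|^2\le\{\rho(\gamma)+\eta\}\mathcal R(\Theta)+C\log J.$$

*(b) Fix $x_1>\dots>x_r>\sqrt\gamma$. Let $\Theta$ have nonzero singular values $\sqrt{Jx_j}$ and independent, uniformly distributed left and right singular frames. Then the Bayes risk is at least $J\{\sum_jm(x_j;\gamma,1)-o(1)\}$. Hence the constant $\rho(\gamma)$ in (a) cannot be lowered.*

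This matrix model also illustrates two features of Section 2.

First, the invariant benchmark can be much stronger than the coordinatewise one, which allows only diagonal $A$. If all rows of $\Theta$ equal one vector of squared length $J$, the best diagonal $A$ has risk $pJ/2$, while $\mathcal R(\Theta)<J$.

Second, the inflation in (4) is needed. With $\eta_n=0$ and $\hat\Omega=JI$, the minimizer is $\{I-J(YY')^{-1}\}_+$. If $\Theta=0$, $p\to\infty$ and $p/J\to0$, its loss is at least $\{1/2-o_p(1)\}p^2$, by the semicircle law [22].

## 4. Conclusions

For separable designs, uncertainty about which linear combinations of covariates have varying effects costs nothing to first order when $p/J\to0$ and $\xi_\pi/p\to\infty$. When $p/J\to\gamma>0$, with normal errors and a constant selection probability, it costs exactly the factor $\rho(\gamma)$.

Three questions remain open. The first is the exact ratio when the selection probability depends on the covariates. The second is whether convex weights alone attain $\rho(\gamma)$. The third concerns designs in which $\mathbb E(ZZ'\mid u)$ varies with $u$.

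## Appendix A

Identify coefficient vectors with $p\times(J+1)$ matrices, whose first column belongs to the constant function. Write
$$\theta=(\theta_0,\Theta)=(X'X)^{-1}X'\mu,\qquad e=(e_0,E)=(X'X)^{-1}X'(H_\pi-\mu).$$
Put $a_n=\|\mu-X\theta\|^2$, $\vartheta=\|X'X-I\|_{\rm op}$, $\Omega=\mathbb E(EE')$ and
$$R(A)=\|(I-A)\Theta\|^2+\operatorname{tr}(A^2\Omega),\qquad R^*=\min_{0\preceq A\preceq I}R(A).$$

**Lemma A1.** *Under Conditions (C.1), (C.3) and (C.4), uniformly in $\mu$,*
$$cJI\preceq\Omega\preceq CJI,\qquad R^*\asymp\sum_i\min\{s_i^2(\Theta),J\},\qquad \xi_\pi=\{1+o(1)\}(a_n+R^*)+O(p).$$

**Proof of Lemma A1.** The eigenvalues of $\operatorname{Cov}(e)$ lie between $\min_i\sigma^2_{\pi,i}/(1+\vartheta)$ and $\max_i\sigma^2_{\pi,i}/(1-\vartheta)$. This gives the first claim, and (8) gives the second.

For a model $(V,W)$, let $\Pi$ and $\tilde\Pi$ project onto its coefficient space in the Euclidean and the $X'X$ inner products. Thus $\Pi\theta=(\Pi_W\theta_0,\Pi_V\Theta)$ and $P_{V,W}H_\pi=X\tilde\Pi(\theta+e)$.

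For any vector $c$, the vector $d=(\tilde\Pi-\Pi)c$ satisfies $d'X'Xd=d'(X'X-I)(I-\Pi)c$. So $\|d\|\le2\vartheta\|(I-\Pi)c\|$ once $\vartheta\le1/2$. Averaging over $w$ and using $\|(I-\Pi)\theta\|^2=\theta'(I-\Pi)\theta$ gives
$$\|\{\tilde\Pi(w)-\Pi(w)\}(\theta+e)\|^2\le8\vartheta^2\|\theta\|\,\|\{I-\Pi(w)\}\theta\|+8\vartheta^2\|e\|^2. \tag{A1}$$
Since $\|\theta\|^2=O(n)$, Conditions (C.3) and (C.4) give $\vartheta^2\|\theta\|=o(\sqrt p)$ and $\vartheta^2\mathbb E\|e\|^2=o(p)$. The risk of $w$ is therefore $R^\circ(w)+o\{R^\circ(w)+p\}$ uniformly, where
$$R^\circ(w)=a_n+\mathbb E\|\Pi(w)(\theta+e)-\theta\|^2.$$
The last $J$ columns contribute $R(A)$, where $A=\sum w_{V,W}\Pi_V$ ranges over all $0\preceq A\preceq I$. The first column contributes a nonnegative amount, which is $O(p)$ if every $W$ is $\mathbb R^p$. □

**Proof of Theorem 1.** In this proof, $(e_0,E)$ denotes the coefficients of $H_{\hat\pi}-\mu$, so that $Y=\Theta+E$. The meanings of $\Omega$ and $R$ are unchanged. Let $\Pi_\Theta$ project onto the row space of $\Theta$, whose dimension is at most $p$. Then
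$$\|EE'-\Omega\|_{\rm op}=O_p(\sqrt{pJ}),\qquad\|E\Pi_\Theta\|_{\rm op}=O_p(\sqrt p),\qquad\|e_0\|^2=O_p(p). \tag{A2}$$
Indeed, for known $\pi$ and a unit vector $a$, $\|E'a\|^2$ is a quadratic form in independent sub-Gaussian variables, with rank at most $J$ and bounded operator norm. The Hanson–Wright inequality [23] and a net of size $9^p$ give the first bound. The second follows in the same way from sub-Gaussian tails of linear forms, and the third from Markov's inequality. Estimating $\pi$ changes $e$ by $O_p(\sqrt p)$, which preserves all three bounds.

*The loss.* We have $\|A\|^2\le CR(A)/J$ and
$$|\langle(I-A)\Theta,AE\rangle|\le\|(I-A)\Theta\|\,\|A\|\,\|E\Pi_\Theta\|_{\rm op}.$$
So (A2) gives, uniformly in $A$,
$$\|AY-\Theta\|^2=\{1+o_p(1)\}R(A). \tag{A3}$$
Let $L^\circ(w)=a_n+\|\Pi(w)(\theta+e)-\theta\|^2$. By (A2) and (A3), $\|\{I-\Pi(w)\}\theta\|^2=O_p\{L^\circ(w)+p\}$ uniformly. Then (A1) gives $L_{\hat\pi}(w)=L^\circ(w)+o_p\{L^\circ(w)+p\}$ uniformly. In view of Lemma A1, it remains to prove
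$$R(\hat A)\le\{1+o_p(1)\}R^*+o_p(a_n+p). \tag{A4}$$

*The criterion.* With $S=(1+\eta_n)\hat\Omega-EE'$,
$$C(A)=\|E\|^2+\|AY-\Theta\|^2+2\langle E,(I-A)\Theta\rangle+2\operatorname{tr}(AS).$$
Write $\Theta=\Theta_1+\Theta_2$, where $\Theta_1$ contains the $r$ singular values above $\sqrt J$. Lemma A1 gives $rJ+\|\Theta_2\|^2\le CR^*$. Hence
$$|\langle E,(I-A)\Theta\rangle-\langle E,\Theta_2\rangle|\le\|E\Pi_\Theta\|_{\rm op}\big\{\sqrt r\,\|(I-A)\Theta\|+\|A\|\,\|\Theta_2\|\big\}=o_p(1)R(A).$$
Up to a term free of $A$, therefore,
$$C(A)=\{1+o_p(1)\}R(A)+2\operatorname{tr}(AS). \tag{A5}$$

*The penalty.* Write $\epsilon_\pi=H_\pi-\mu$ and $\hat\epsilon=\epsilon_\pi+d$, so that $\|d\|^2=O_p(a_n+pJ)$. We have $\operatorname{tr}B_i=O(pJ/n)$ and $\sum_i\operatorname{tr}B_i=O(pJ)$. Also,
$$\Big\|\sum_i\sigma^2_{\pi,i}B_i-\Omega\Big\|_{\rm op}=O(\vartheta J),\qquad\mathbb E\Big\|\sum_i(\epsilon_{\pi,i}^2-\sigma^2_{\pi,i})B_i\Big\|^2=O(p^2J^2/n).$$
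Now use $|\hat\epsilon_i^2-\epsilon_{\pi,i}^2|\le\eta_n^2\epsilon_{\pi,i}^2+2\eta_n^{-2}d_i^2$ and (A2). They show that $S-\eta_n\Omega$ is the sum of a matrix of operator norm $O_p(\eta_n^2J)$ and a matrix of nuclear norm $O_p\{\eta_n^2(a_n+p)\}$. With probability tending to one, uniformly in $A$,
$$-o_p(a_n+p)\le\operatorname{tr}(AS)\le C\eta_nJ\operatorname{tr}A+o_p(a_n+p). \tag{A6}$$

Let $A^\circ$ be a minimizer of $R$ with its eigenvalues below $\sqrt{\eta_n}$ set to zero. Then $R(A^\circ)\le(1-\sqrt{\eta_n})^{-2}R^*$ and $\eta_nJ\operatorname{tr}A^\circ\le\sqrt{\eta_n}J\|A^\circ\|^2=o(R^*)$. Inserting (A5) and (A6) into $C(\hat A)\le C(A^\circ)$ proves (A4). □

We now prepare the proof of Theorem 3. Until that proof ends, $\pi$ is the circle constant, and $Y=\Theta+E$ is scaled so that the entries of $E$ have variance $1/J$. We take $p\le J$, $p/J\to\gamma\le1$, $k=1-\gamma$ and $x_i=s_i^2(\Theta)$. If $Y=\sum z_i\hat u_i\hat v_i'$ is a singular value decomposition, put $f(Y)=\sum f(z_i)\hat u_i\hat v_i'$. The dilation of $Y$ is $\mathbf Y=\begin{pmatrix}0&Y\\Y'&0\end{pmatrix}$.

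For a measure $M$ on $[0,\infty)$ with mass $0<|M|\le\gamma$, consider the system
$$z=\omega_1+\int\frac{\omega_1\,dM(x)}{\zeta-x},\qquad z=\omega_2+\frac k{\omega_1}+\int\frac{\omega_2\,dM(x)}{\zeta-x},\qquad\zeta=\omega_1\omega_2. \tag{A7}$$
A *solution* always has $\omega_1,\omega_2$ in the open upper half-plane $\mathbb C_+$. Multiplying the equations by $\omega_2$ and $\omega_1$ gives $z(\omega_1-\omega_2)=k$. We use three published results.

**(F1)** (Theorem 1.1 of [24], after a change of variables.) Suppose that the noise variance is $1/J$, the matrix has $\{|M|+o(1)\}J$ rows and $\{|M|+k+o(1)\}J$ columns, and $J^{-1}\sum\delta_{x_i}\to M$ weakly. Then $J^{-1}\sum\delta_{z_i}$ converges weakly in probability to a measure $N$. With $G(z)=\int z(z^2-t^2)^{-1}dN(t)$, the pair $\omega_1=z-G(z)$, $\omega_2=\omega_1-k/z$ solves (A7) for $z\in\mathbb C_+$.

**(F2)** ([14–16].) Let $\Theta$ have fixed rank and fixed distinct nonzero singular values. If $x_i\le\sqrt\gamma$, then $z_i\to1+\sqrt\gamma$ in probability. If $x_i>\sqrt\gamma$, then in probability
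$$z_i^2\to\frac{(x_i+1)(x_i+\gamma)}{x_i},\qquad\hat u_i'\Theta\hat v_i\to\sqrt{x_i-m(x_i;\gamma,1)}=g_*(\lim z_i).$$
Here $g_*(z)=z^{-1}\{(z^2-1-\gamma)^2-4\gamma\}^{1/2}$ for $z\ge1+\sqrt\gamma$, and $g_*(z)=0$ otherwise.

**(F3)** ([25].) For $f\in C_c^\infty(0,\infty)$, the divergence of $Y\mapsto f(Y)$ is almost everywhere
$$\sum_if'(z_i)+(J-p)\sum_i\frac{f(z_i)}{z_i}+\sum_{i\ne j}\frac{z_if(z_i)-z_jf(z_j)}{z_i^2-z_j^2}.$$

Put $T_j=\int x^j|\zeta-x|^{-2}dM(x)$ for $j=0,1$. The first equation of (A7) gives
$$\operatorname{Im}z=(1-T_1)\operatorname{Im}\omega_1-|\omega_1|^2T_0\operatorname{Im}\omega_2.$$
If $z\ne0$ and $\operatorname{Im}z\ge0$, then $\operatorname{Im}\omega_2\ge\operatorname{Im}\omega_1$, so $|\omega_1|^2T_0\le1$. By the Cauchy–Schwarz inequality,
$$|z-\omega_1|\le1. \tag{A8}$$
In particular, $G$ is bounded and $N$ has a bounded density.

**Lemma A2.** *Let $k>0$. For real $z>0$, system (A7) has at most one solution. It has the form $\omega_j=a_j+iv$, with*
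$$a_1\ge\sqrt{a_2^2+k}, \tag{A9}$$
*and the Jacobian of the system is nonsingular there. If two solutions with $z>\tilde z>0$ have the same $v$, then $a_1\ge\tilde a_1$ and $a_2>\tilde a_2$.*

*Let $v_M(z)$ be this imaginary part, or zero if there is no solution. Then $N$ has density $2v_M/\pi$, which vanishes near zero.*

**Proof of Lemma A2.** The imaginary parts agree because $\omega_1-\omega_2=k/z>0$. Taking imaginary parts in (A7) gives
$$T_1+|\omega_1|^2T_0=1,\qquad T_1+|\omega_2|^2T_0+k/|\omega_1|^2=1. \tag{A10}$$
Subtraction gives $(a_1^2-a_2^2)|\omega_1|^2T_0=k$. Together with $a_1>a_2$, this proves (A9). It follows that $\operatorname{Im}\zeta=v(a_1+a_2)>0$. By (A8), we also have $k/z<2a_1\le2(z+1)$, so $z$ is bounded away from zero.

For two solutions, let $\Delta=\omega-\tilde\omega$ and $t_j=\int x^j\{(\zeta-x)(\tilde\zeta-x)\}^{-1}dM(x)$. Subtracting the two systems gives
$$(z-\tilde z)\binom11=(I-K)\Delta,\qquad K=\begin{pmatrix}t_1&\omega_1\tilde\omega_1t_0\\ k/(\omega_1\tilde\omega_1)+\omega_2\tilde\omega_2t_0&t_1\end{pmatrix}. \tag{A11}$$
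By (A10) and the Cauchy–Schwarz inequality, each row of $K$ has sum at most one, even after every term and integrand is replaced by its absolute value.

If $I-K$ were singular, then $(1-t_1)^2=K_{12}K_{21}$, which forces equality in these bounds. Then $t_1$ is real, the two terms of $K_{21}$ have the same argument, and the integrand of $t_0$ has constant argument. Since $K_{12}K_{21}>0$, we get $t_0>0$. Thus $(\zeta-x)(\tilde\zeta-x)>0$ for $M$-almost every $x$. This is impossible, because both factors lie in $\mathbb C_+$. Uniqueness follows, and the case $\tilde\omega=\omega$ gives the claim about the Jacobian.

Now let $z>\tilde z$ and $v=\tilde v$. Then $\Delta$ is real and $\Delta_1<\Delta_2$. If $\Delta_2\le0$, then
$$|(K\Delta)_1|=|\Delta_1-(z-\tilde z)|>\max_j|\Delta_j|,$$
which contradicts the row bound. So $\Delta_2>0$. Equating the two rows of (A11) gives
$$\Delta_1\operatorname{Re}(1-t_1+K_{21})=\Delta_2\operatorname{Re}(1-t_1+K_{12})\ge0.$$
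The real part on the left is strictly positive. Indeed, $\omega_1$ and $\tilde\omega_1$ lie in the open first quadrant, so $k/(\omega_1\tilde\omega_1)$ is not a negative number. Hence $\Delta_1\ge0$.

For $z\in\mathbb C_+$, solutions are the fixed points of
$$\omega\mapsto\Big(z-\int\frac{dM}{\omega_2-x/\omega_1},\ \ z-\frac k{\omega_1}-\int\frac{dM}{\omega_1-x/\omega_2}\Big).$$
This holomorphic map sends $\{\operatorname{Im}\omega_j>\operatorname{Im}z/2\}$ into a bounded subset of $\{\operatorname{Im}\omega_j\ge\operatorname{Im}z\}$. Its fixed point is unique by the Earle–Hamilton theorem, as in [26]. By the implicit function theorem, a solution at real $z$ is therefore the boundary value of the solution in (F1). Conversely, a boundary value with positive imaginary part solves (A7). Stieltjes inversion gives the density. □

**Lemma A3.** *Let $k>0$ and $0\le\kappa<\gamma$, and put $\lambda_1=1-\kappa$, $\lambda_2=\gamma-\kappa$. Then*
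$$\frac8{3\pi}\int_0^\infty v_M(z)^3\,dz\ge\int\chi\,dM-\lambda_2^2,\qquad\chi(x)=2\lambda_2-m(x;\lambda_2,\lambda_1)+\frac{kx}{x+\lambda_1}.$$

**Proof of Lemma A3.** For $0\le t\le1$, let $M_t=(1-t)\lambda_2\delta_0+tM$ and $v_t=v_{M_t}$. Fix a level $0<v<\sqrt{\lambda_2}$, and define
$$U_t(v)=2\int_0^\infty\{v_t(z)-v\}_+\,dz.$$
We first show that $U_1\ge U_0+\dot U_0$, where the dot is the derivative in $t$.

*Regularity.* The set $\{(t,z):v_t(z)\ge v\}$ is compact. It is closed and bounded away from $z=0$, by (A8) and the proof of Lemma A2. It is also bounded above. If $z\to\infty$ in this set, then $(|\omega_1|^2+x)/|\zeta-x|^2\le v^{-2}$ tends to zero for each $x$, and dominated convergence contradicts (A10).

Near this set, the solution is analytic in $(t,z)$ by Lemma A2. For each $t$, therefore, $\{v_t=v\}$ is finite and $\{v_t>v\}$ is a finite union of intervals. Moreover, $U_t$ is differentiable in $t$. Let $\omega^{l,-}$ and $\omega^{l,+}$ be the solutions at the left and right ends of the $l$th interval, with the intervals in increasing order.

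*A formula for $U_t$.* Put
$$F_t(\omega)=\int\arg(\zeta-x)\,dM_t(x)+k\arg\omega_1+\operatorname{Im}\zeta.$$
System (A7) says that $F_t(\omega)-z\operatorname{Im}(\omega_1+\omega_2)$ is stationary in $\omega$. Along the solution, this quantity therefore has derivative $-2v_t(z)$ in $z$ and derivative $(F_1-F_0)(\omega)$ in $t$. Consequently,
$$U_t=\sum_l\{F_t(\omega^{l,-})-F_t(\omega^{l,+})\},$$
and $\dot U_t$ is the same sum with $F_1-F_0$ in place of $F_t$. Since $F_t$ is affine in $t$,
$$U_t-t\dot U_t=\sum_l\{F_0(\omega^{l,-})-F_0(\omega^{l,+})\}. \tag{A12}$$

*The comparison.* At height $v$, the function $F_0$ separates:
$$F_0(\omega)=\sum_{j=1}^2(\lambda_j\arg\omega_j+va_j).$$
Its derivative in $a_j$ is $-vq_j(a_j)$, where $q_j(a)=\lambda_j/(a^2+v^2)-1$.

By Lemma A2, both real parts are nondecreasing along $\omega^{1,-},\omega^{1,+},\omega^{2,-},\dots$. Let $(a_1,a_2)$ be the real parts of $\omega^{1,-}$. Then (A12) is at most
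$$v\int_{a_1}^\infty(q_1)_++v\int_{-|a_2|}^\infty(q_2)_+.$$
Since $\lambda_1-\lambda_2=k$, we have $q_1(\sqrt{a^2+k})_+\le q_2(a)_+$. The map $a\mapsto\sqrt{a^2+k}$ has derivative at most one. By (A9), the first integral is thus at most $\int_{|a_2|}^\infty(q_2)_+$. As $q_2$ is even,
$$U_t-t\dot U_t\le v\int_{\mathbb R}(q_2)_+. \tag{A13}$$
This also holds when there are no intervals.

At $t=0$, the solutions are exactly the pairs with equal imaginary parts, $|\omega_j|^2=\lambda_j$ and $a_1>0$, and they have $z=a_1+a_2$. So there is one interval, with ends
$$\omega^\pm=\Big(\sqrt{\lambda_1-v^2}+iv,\ \pm\sqrt{\lambda_2-v^2}+iv\Big).$$
The right side of (A13) therefore equals $U_0$. Hence $(U_t-U_0)/t$ is nondecreasing, and
$$U_1\ge U_0+\dot U_0=\int\{\arg(\zeta^--x)-\arg(\zeta^+-x)\}\,dM(x)-2v\sqrt{\lambda_2-v^2}. \tag{A14}$$

*Integration over levels.* We have $\int v_M^3\,dz=3\int_0^\infty vU_1(v)\,dv$. Multiply (A14) by $8v/\pi$ and integrate over $(0,\sqrt{\lambda_2})$. The last term gives $-\lambda_2^2$.

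Put $x_0=\sqrt{\lambda_1\lambda_2}$ and $\tau=\sqrt{\lambda_2/\lambda_1}$. The points $\zeta^\pm$ trace the arc $x_0e^{i\phi}$, $0<\phi<\pi$, on which
$$v^2=\frac{(\operatorname{Im}\zeta)^2}{|\omega_1+\bar\omega_2|^2}=\frac{\lambda_2\sin^2\phi}{1+\tau^2+2\tau\cos\phi}.$$
After integration by parts, the function integrated against $M$ is
$$\tilde\chi(x)=\frac4\pi\int_0^\pi v^2\,\partial_\phi\arg(x_0e^{i\phi}-x)\,d\phi.$$
Expand $\sin\phi/(1+\tau^2+2\tau\cos\phi)=\sum_{j\ge1}(-\tau)^{j-1}\sin j\phi$. Then $(4/\pi)\int_0^\pi v^2\cos j\phi\,d\phi$ equals $2\lambda_2$ for $j=0$, $-\lambda_2\tau$ for $j=1$, and $-\lambda_2(1-\tau^2)(-\tau)^{j-2}$ for $j\ge2$.

The derivative of the argument is $\sum_{j\ge0}(x/x_0)^j\cos j\phi$ if $x<x_0$, and $-\sum_{j\ge1}(x_0/x)^j\cos j\phi$ if $x>x_0$. Summing the series gives
$$\tilde\chi(x)=2\lambda_2-\frac{x(x+\lambda_2)}{x+\lambda_1}\quad(x<x_0),\qquad\tilde\chi(x)=\frac{\lambda_2^2(x+\lambda_1)}{x(x+\lambda_2)}\quad(x>x_0).$$
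Both expressions equal $\chi(x)$. The case $x=x_0$ follows by continuity of the integral over $v$. □

For $0<d\le1$, define
$$\psi_d(x)=\frac{dx}{x+d},\qquad\rho_d=\sup_{x>0}\frac{m(x;\gamma,1)}{\psi_d(x)}.$$
Fix a sequence $f_1=0,f_2,\dots$ that is uniformly dense in $C_c^\infty(0,\infty)$.

**Lemma A4.** *Let $\gamma<1$, and suppose that $p^{-1}\sum\delta_{x_i}\to\nu$ weakly on $[0,\infty]$. Then*
$$\inf_j\lim_{J\to\infty}J^{-1}\mathbb E\|Y-f_j(Y)-\Theta\|^2\le\rho_d\,\gamma\int\psi_d\,d\nu.$$

**Proof of Lemma A4.** Let $M$ be the restriction of $\gamma\nu$ to $[0,\infty)$. If $M=0$, use $f_1$ and $d\rho_d\ge1+\gamma$.

Otherwise, choose $L_J\to\infty$ so slowly that the $x_i\le L_J$ have limiting measure $M$ in the sense of (F1). Split $\mathbf Y$ according to the signal directions with $x_i>L_J$. The resolvent of that block tends to zero in operator norm, and the off-diagonal blocks are $O_p(1)$. By the block inversion formula and (F1), $J^{-1}\sum\delta_{z_i}$ converges vaguely in probability to $N$.

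*The limiting risk.* The divided difference in (F3) is bounded and continuous, and it vanishes at infinity. Its double integral against $N$ is $2\int f\operatorname{Re}G\,dN$. Stein's identity thus gives
$$J^{-1}\mathbb E\|Y-f(Y)-\Theta\|^2\to\gamma+\int(f^2-2ff_*)\,dN,\qquad f_*(z)=\frac kz+2\operatorname{Re}G(z).$$
The infimum in the lemma is therefore $\mathcal E=\gamma-\int f_*^2\,dN$.

The function $G$ belongs to the Hardy spaces $H^2$ and $H^\infty$ of $\mathbb C_+$, and it is analytic at zero with $G(0)=0$. Hence $G^3$ and $G^2/z$ are in $H^1$ and integrate to zero over $\mathbb R$. Taking imaginary parts gives
$$\int f_*^2\,dN=k^2m_0+\frac8{3\pi}\int_0^\infty v_M^3\,dz,\qquad m_0=\int z^{-2}\,dN.$$

As $z\to0$, we have $\omega_1/z\to1+m_0$ and $\zeta\to-k(1+m_0)$. Put $D=1-k(1+m_0)$, so that $km_0=\gamma-D$. The first equation of (A7) becomes
$$D=\gamma\int\frac{x}{x+1-D}\,d\nu(x),\qquad 0\le D<\gamma. \tag{A15}$$
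Since $\chi(\infty)=0$, Lemma A3 now gives, for every $0\le\kappa<\gamma$,
$$\mathcal E\le kD+\kappa^2-kI_\kappa+\gamma\int m(x;\gamma-\kappa,1-\kappa)\,d\nu,\qquad I_\kappa=\gamma\int\frac{x\,d\nu}{x+1-\kappa}. \tag{A16}$$

*Choice of $\kappa$.* Define $\bar x\ge0$ by $\gamma\bar x=D(\bar x+1-D)$, and take $\kappa=D/(1+\bar x)$. Note that $k\bar x=(\bar x-D)(1-D)$, so $\bar x\ge D$.

For $0\le a\le D$, the ratio $x/(x+1-a)$ is a convex function of $x/(x+1-D)$. By (A15) and Jensen's inequality, $I_a\ge\gamma\bar x/(\bar x+1-a)$. With $a=0$, this gives
$$\kappa I_0-\kappa^2\ge\kappa^2(\bar x-D).$$
With $a=\kappa$, it gives
$$k(D-I_\kappa)\le\kappa^2\,\frac{k\bar x(1+\bar x)}{1+\bar x-\kappa}=\kappa^2(\bar x-D)\,\frac{(1-D)(1+\bar x)}{1+\bar x-\kappa}\le\kappa^2(\bar x-D).$$
Thus $kD+\kappa^2-kI_\kappa\le\kappa I_0$, and (A16) yields
$$\mathcal E\le\gamma\int\Big\{m(x;\gamma-\kappa,1-\kappa)+\frac{\kappa x}{1+x}\Big\}\,d\nu. \tag{A17}$$

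*A pointwise bound.* Let $\Gamma(x,a,b)=(x^2-ab)_+^2/\{x^2(x+a)\}$, so that $m(x;a,b)=x-x\Gamma(x,a,b)/(x+b)$. Where $a\le b$ and $\Gamma>0$, the derivative of $\log\Gamma$ in the direction $(1,1,1)$ is
$$\frac{2(2x-a-b)}{x^2-ab}-\frac2x-\frac2{x+a}\le\frac4{x+\sqrt{ab}}-\frac2x-\frac2{x+a}\le0.$$
Hence $\Gamma(x,\gamma-\kappa,1-\kappa)\ge\Gamma(x',\gamma,1)$, where $x'=x+\kappa$. The integrand in (A17) is therefore at most
$$\frac x{1+x}\{1+x'-\Gamma(x',\gamma,1)\}=\frac{x(1+x')}{x'(1+x)}\,m(x';\gamma,1)\le\frac{x(d+x')}{x'(d+x)}\,m(x';\gamma,1)\le\rho_d\psi_d(x).\qquad\square$$

Lemma A4 has an error $o(J)$, which is too large when $\nu=\delta_0$. The next lemma covers that case, including all ranks between $O(1)$ and $o(p)$.

**Lemma A5.** *Let $\gamma<1$ and $\eta>0$. There is a function $f_0$, depending only on $\gamma$, $d$ and $\eta$, such that whenever $p^{-1}\sum\delta_{x_i}\to\delta_0$,*
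$$\mathbb E\|Y-f_0(Y)-\Theta\|^2\le\{\rho_d+\eta+o(1)\}\sum_i\psi_d(x_i)+O(e^{-cJ}).$$

**Proof of Lemma A5.** The function $g_*$ is continuous, and $z-g_*(z)\to0$ as $z\to\infty$. So there is an odd $f=f_0\in C_c^\infty(\mathbb R)$ such that $g(z)=z-f(z)$ vanishes on a neighborhood of $[0,1+\sqrt\gamma]$ and $\sup_{z\ge0}(g-g_*)^2\le\eta\psi_d(\sqrt\gamma)$. By (F2), the limiting risk $\ell(s)$ at a rank-one signal with singular value $s$ satisfies
$$\ell(s)\le m(s^2;\gamma,1)+\eta\psi_d(s^2)\le(\rho_d+\eta)\psi_d(s^2). \tag{A18}$$
Here the expectations converge because $g(Y)$ has bounded norm and rank at most one, outside an event of exponentially small probability.

By orthogonal invariance, take $\Theta$ diagonal. Put $h=f^2-2zf$. Then
$$\|E-f(Y)\|^2=\|E\|^2+\sum_ih\{z_i(Y)\}+2\langle\Theta,f(Y)\rangle.$$
Outside an exponentially unlikely event, $\|E\|^2=-\sum_ih\{z_i(E)\}$. Differentiating along $t\Theta+E$ therefore gives
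$$\mathbb E\|E-f(Y)\|^2=\sum_is_i\Big\{\int_0^1\Lambda^{h'}_{i,t}(ts_i)\,dt+2\Lambda^f_{i,1}(s_i)\Big\}+O(e^{-cJ}). \tag{A19}$$
Here $\Lambda^q_{i,t}(s)$ is the expected $(i,i)$ entry of $q(Y)$ when the signal is $t\Theta$ with its $i$th diagonal entry replaced by $s$.

For that signal, remove row $i$ and column $i$. By (F1), the remaining matrix has the limiting law given by $M=\gamma\delta_0$. The removed noise is independent of it. Schur's formula and the law of large numbers for Gaussian quadratic forms show that the $2\times2$ block of $(z-\mathbf Y)^{-1}$ at the removed coordinates converges in probability to
$$\begin{pmatrix}\omega_2&-s\\-s&\omega_1\end{pmatrix}^{-1},\qquad z\in\mathbb C_+, \tag{A20}$$
where $\omega$ solves (A7) for $M=\gamma\delta_0$. This holds along every sequence $(i,t)$. For odd $q\in C_c^\infty(\mathbb R)$, it follows that $\Lambda^q_{i,t}(s)$ tends, uniformly in $(i,t)$, to a limit $\Lambda^q(s)$ that does not depend on $\Theta$.

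Three properties make this convergence uniform in $s$:

- $\Lambda^q_{i,t}(0)=0$, as one sees by changing the sign of row $i$.
- Its first two derivatives in $s$ are uniformly bounded. This follows by writing $q(\mathbf Y)$ as a Fourier integral and using Duhamel's formula.
- $|\Lambda^q_{i,t}(s)|\le C/s^2$. Indeed, $q(Y)_{ii}=a'q(\mathbf Y)a$ for the unit vector $a$ with equal entries at the two removed coordinates, and $\mathbb E\|(\mathbf Y-s)a\|^2\le1$.

Together they give
$$\sup_{i,t,s}\frac{|\Lambda^q_{i,t}(s)-\Lambda^q(s)|}{\min(s,s^{-3/2})}\to0.$$
The $i$th term of (A19) is thus $\int_0^{s_i}\Lambda^{h'}+2s_i\Lambda^f(s_i)+o(1)\min(x_i,1)$, uniformly in $i$. Applying (A19) to a rank-one signal identifies the main term as $\ell(s_i)$. Now use (A18). □

**Proof of Theorem 3.** (a) First let $\gamma\ne1$. Transpose if necessary, so that the aspect ratio, again called $\gamma$, is below one, and rescale as above. Then $\mathcal R(\Theta)/J$ becomes $\{1+o(1)\}\sum\psi_d(x_i)$, where $d=1$ without transposition and $d=\gamma$ with it. By the symmetry and homogeneity of $m$, the original $\rho(\gamma)$ equals $\rho_d$.

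For all large $J$ and every $\Theta$,
$$\min_{0\le j\le J}\mathbb E\|Y-f_j(Y)-\Theta\|^2\le(\rho_d+2\eta)\sum_i\psi_d(x_i)+J^{-1}. \tag{A21}$$
Otherwise, take a sequence of violations along which $p^{-1}\sum\delta_{x_i}\to\nu$ on $[0,\infty]$. Lemma A5 excludes $\nu=\delta_0$. Lemma A4 excludes every other $\nu$, because then $\int\psi_d\,d\nu>0$.

To select $j$, return to unit noise variance and use the Gaussian splitting device of [27]. Let $\tilde E$ be an independent copy of $E$, and let $a>0$ be small. The matrices $Y_1=Y+a\tilde E$ and $Y_2=Y-\tilde E/a$ are independent. Compute the estimators in (A21) from $Y_1$, at its own noise level, and select the one nearest to $Y_2$.

Let $\hat L$ be the selected loss and $L_*$ the smallest loss. Comparing the two distances to $Y_2$ gives
$$\sqrt{\hat L}\le\sqrt{L_*}+2\sqrt{1+a^{-2}}\,Q.$$
Given $Y_1$, $Q$ is the largest absolute value of $O(J)$ standard normal variables. Thus $\mathbb E\hat L\le(1+a)\mathbb EL_*+C_a\log J$. The extra noise increases the ideal risk by a factor of at most $1+a^2$. Since $a$ and $\eta$ are arbitrary, (a) follows.

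If $\gamma=1$, append $\lceil aJ\rceil$ columns of artificial noise and apply the case just proved. The ideal risk grows by a factor of at most $1+a+o(1)$, and $\rho$ is continuous.

(b) By symmetry and homogeneity, assume $p\le J$ and rescale. The posterior mean is equivariant under left and right orthogonal transformations. Sign changes that fix $Y$ show that it has the form $\sum c_i\hat u_i\hat v_i'$; see also [15]. Its loss is therefore at least
$$\|\Theta\|^2-\sum_i(\hat u_i'\Theta\hat v_i)^2.$$
By (F2), the first $r$ terms of the sum converge in total to $\sum_j\{x_j-m(x_j;\gamma,1)\}$. With $\Theta$ diagonal, the other terms total at most $rx_1\max_{i>r}\sum_{j\le r}\hat u_{ij}^2$.

The spectral measure of $\mathbf Y$ at row coordinate $j$ has mass $\hat u_{ij}^2/2$ at $z_i$. By (A20), which also holds for $\gamma=1$, its limit has Cauchy transform $\omega_1/(\zeta-x_j)$. Here $z^2=(\zeta+1)(\zeta+\gamma)/\zeta$, and this exceeds $(1+\sqrt\gamma)^2$ at $\zeta=x_j$. Together with (A8), this shows that the transform is bounded near $[0,1+\sqrt\gamma]$. So the limit has no atoms there.

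For $i>r$, we have $z_i\le\|E\|_{\rm op}=1+\sqrt\gamma+o_p(1)$. Hence $\max_{i>r}\hat u_{ij}^2\to0$ in probability. The whole sum is bounded by $\|\Theta\|^2$, so its expectation converges, which proves the bound. Finally, $\mathcal R(\Theta)=J\sum_jx_j/(1+x_j)$, and (6) gives the last assertion. □

**Proof of Theorem 2.** Put $\tau^2=\sigma^2/\pi_0$, $\mathcal R_\tau(\Theta)=\tau^2\mathcal R(\Theta/\tau)$ and $K_\delta=\sum_i\delta_iX_iX_i'$. By the matrix Bernstein inequality [21], there is an event $\mathcal A$ of probability at least $1-n^{-2}$ on which
$$\tau_-^2I\preceq\sigma^2K_\delta^{-1}\preceq\tau_+^2I,$$
with deterministic $\tau_\pm\to\tau$. Given $\delta\in\mathcal A$, the complete-case least squares estimator has law $N(\theta_\delta,\sigma^2K_\delta^{-1})$, where
$$\theta_\delta-\theta=K_\delta^{-1}\sum_i(\delta_i-\pi_0)X_i(\mu_i-X_i'\theta).$$
Hence $\mathbb E\|\theta_\delta-\theta\|^2\mathbf 1_{\mathcal A}=O(pJa_n/n)=o(a_n)$.

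(a) On $\mathcal A$, add independent normal noise to make the covariance $\tau_+^2I$. Apply Theorem 3(a) to the last $J$ columns, keep the first column, and multiply by $X$. Off $\mathcal A$, return zero.

The function $\sqrt{\mathcal R_\tau}$ is 1-Lipschitz by (8). So for any $\eta>0$, the risk can be made at most $\{\rho(\gamma)+\eta\}\{a_n+\mathcal R_\tau(\Theta)\}+Cp$ for all large $n$. Since $\sigma^2_{\pi,i}\ge\tau^2$, we have $R^*\ge\{1-o(1)\}\mathcal R_\tau(\Theta)$. Lemma A1 completes the proof of (a).

(b) Fix $\rho''\in(\rho',\rho(\gamma))$. Choose a nondegenerate compact interval in $(\sqrt\gamma,\infty)$ on which $(1+x)m(x;\gamma,1)/x>\rho''$, and take distinct $x_1,\dots,x_r$ in it. Let $\mathcal M_n$ consist of the means $X\theta$ for which $\theta_0=0$ and $\Theta$ has nonzero singular values $\tau_-\sqrt{Jx_j}$.

On $\mathcal M_n$, we have $\max_i\mu_i^2=O(rpJ^2/n)\to0$, so $\sigma^2_{\pi,i}\to\tau^2$ uniformly. Lemma A1 gives
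$$\xi_\pi=\{1+o(1)\}\tau^2J\sum_j\frac{x_j}{1+x_j}+O(p).$$
Given $\delta\in\mathcal A$, the complete-case estimator is sufficient, and it can be simulated from an observation with law $N(\theta,\tau_-^2I)$. By Theorem 3(b), every estimator has Bayes risk at least $\{1-o(1)\}\tau^2J\sum_jm(x_j;\gamma,1)$.

Now let $r\to\infty$ sufficiently slowly. Then $\xi_\pi/p\to\infty$, and the Bayes mean of $\|\hat\mu-\mu\|^2/\xi_\pi$ is at least $\rho''-o(1)$. This is the first inequality.

For the second, project $\hat\mu$ onto the smallest centered ball containing $\mathcal M_n$. This does not increase the loss, and it bounds the loss by $C_0\xi_\pi$, with $C_0$ free of $r$. The Bayes lower bound applies to the projected estimator. Its loss is therefore at least $\rho'\xi_\pi$ with Bayes probability at least $(\rho''-\rho')/C_0-o(1)$. □
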